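# Midpoint Registration: Estimating Transport Costs in the Critical Dimension via Random Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal transport cost between two distributions is usually estimated by the cost between two samples. For the squared Euclidean cost, the worst-case error of this plug-in estimator has order $n^{-1/2}$ below dimension four and $n^{-2/d}$ above it. In dimension four the known bounds differ by a factor of $\log n$. We prove that the rate is exactly $n^{-1/2}$, with no smoothness or density assumptions, so the plug-in estimator attains the minimax rate. The proof registers the two distributions by their optimal plan. It then bounds the bias by the cost of matching two samples from a *single* distribution, the law of the midpoints of the registered pairs. This law can be arbitrarily irregular, and we complete the argument by removing the logarithm from the Fournier–Guillin bound at the critical exponent $p=d/2$, for every $d\ge 3$. The result extends to bounded Lipschitz semiconcave costs whenever one of the two distributions lies in a bounded subset of $\mathbb R^4$.

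## 1 Introduction

Optimal transport (OT) compares two probability distributions $\mu$ and $\nu$ by the least cost of moving one onto the other. For the cost $|x-y|^p$ this value is $W_p^p(\mu,\nu)$, the $p$-th power of the Wasserstein distance. It serves as a test statistic, a training loss and a measure of dissimilarity between datasets (Panaretos & Zemel, 2019). In these uses the distributions are known only through samples, and one computes $W_p^p(\mu_n,\nu_n)$ between the empirical measures.

The accuracy of this estimate depends on the dimension. For measures on the unit ball of $\mathbb R^d$, Chizat et al. (2020) proved

$$
\mathbb E\,\big|W_2^2(\mu_n,\nu_n)-W_2^2(\mu,\nu)\big|\ \lesssim\
\begin{cases}
n^{-1/2}, & d<4,\\
n^{-1/2}\log n, & d=4,\\
n^{-2/d}, & d>4.
\end{cases}
\tag{1}
$$

Later work treated other costs (Manole & Niles-Weed, 2024), measures of different dimensions (Hundrieser et al., 2024) and unbounded supports (Staudt & Hundrieser, 2025). The first and third rates in (1) are sharp. The second leaves open whether the parametric rate survives in dimension four.

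Three things make this case difficult. First, the standard proofs sum an error over about $\log n$ scales, and in the critical dimension every scale contributes the same amount. Second, a logarithm of this kind can be real: for $W_1$ in the plane the rate is $\sqrt{\log n/n}$ (Ajtai et al., 1984). Third, the arguments that avoid the logarithm assume regular densities and transport maps (Manole et al., 2024), which general measures do not have.

**Contributions.** We show that the logarithm in (1) can be removed. Our starting point is the *transport registration* of Schmidt et al. (2026). They use an optimal full-rank plan to turn low-rank OT, a problem about two datasets, into a clustering problem on one set of correspondences. We apply this reduction to sampling and obtain three results.

1. For $1\le p\le2$, the bias of $W_p^p(\mu_n,\nu_n)$ is at most the expected cost of matching two samples of registered midpoints. The constant is one, and equality holds when $\mu=\nu$ (Theorem 4.1).
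2. For $p=d/2>1$, every measure with a moment of order greater than $d$ satisfies $\mathbb E W_p^p(\mu_n,\mu)\lesssim n^{-1/2}$. This improves the bound $n^{-1/2}\log n$ of Fournier & Guillin (2015) (Theorem 4.2).
3. The plug-in estimator has worst-case error of order $n^{-1/2}$ in every critical case with $p>1$, and no estimator has a better rate (Theorem 4.3 and Proposition 4.5).

We know of no earlier bound of order $n^{-1/2}$ for arbitrary measures in these cases.

## 2 Background

Throughout, $|\cdot|$ is the Euclidean norm and $M_s(\mu)=(\int|x|^s\,d\mu)^{1/s}$. We write $\mu_n$ for the empirical measure of $n$ independent draws from $\mu$, and $\mu_n'$ for an independent copy. The samples defining $\mu_n$ and $\nu_n$ are independent.

**Optimal Transport.** Let $\mathcal X,\mathcal Y$ be Polish spaces and let $c:\mathcal X\times\mathcal Y\to[0,\infty)$ be continuous. The transport cost is

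$$
T_c(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi,
$$

where $\Pi(\mu,\nu)$ is the set of couplings. Between two empirical measures of size $n$, a permutation attains the minimum. On compact spaces, Kantorovich duality provides continuous $f,g$ with

$$
f(x)-g(y)\le c(x,y),\qquad \int f\,d\mu-\int g\,d\nu=T_c(\mu,\nu).
\tag{2}
$$

See Villani (2009, Chapters 4 and 5). Besides powers of the distance, we consider the following costs.

**Definition 2.1.** Let $\mathcal X$ be a closed subset of the unit ball of $\mathbb R^d$. A cost $c$ is *$\Lambda$-semiconcave* if $0\le c\le\Lambda$ and there is a Borel map $G:\mathcal X\times\mathcal Y\to\mathbb R^d$ with $|G|\le\Lambda$ and

$$
c(x',y)\le c(x,y)+\langle G(x,y),x'-x\rangle+\tfrac{\Lambda}{2}|x'-x|^2
\qquad\text{for all }x,x',y.
$$

On the unit ball, $|x-y|^p$ has this property for every $p\ge2$, with $G=\nabla_xc$ and $\Lambda$ depending on $p$.

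**Empirical Transport Costs.** The bound (1) is proved by controlling the empirical process over all dual potentials through their metric entropy. Hundrieser et al. (2024) showed that only the simpler of the two spaces matters in this argument. For $|x-y|^p$ the critical dimension is $d=2\min\{p,2\}$, and the entropy bound there is $n^{-1/2}\log n$. With $p>1$, the critical cases are therefore

$$
d=4,\ p\ge2\qquad\text{and}\qquad d=3,\ p=3/2.
$$

Closest to our reduction is a stability bound of Manole et al. (2024). It controls the bias of $W_2^2(\mu_n,\nu_n)$ by $\mathbb EW_2^2(\mu_n,\mu)+\mathbb EW_2^2(\nu_n,\nu)$, provided that the Brenier potential is smooth and strongly convex.

**Random Matching.** The case $\mu=\nu$ is the random matching problem (Dudley, 1969; Dereich et al., 2013; Weed & Bach, 2019). For measures on the unit ball, Theorem 1 of Fournier & Guillin (2015) gives

$$
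\mathbb E W_p^p(\mu_n,\mu)\le C_{p,d}
\begin{cases}
n^{-1/2}, & p>d/2,\\
n^{-1/2}\log(1+n), & p=d/2,\\
n^{-p/d}, & p<d/2.
\end{cases}
\tag{3}
$$

For $p=1$ and $d=2$, the exact worst-case rate is $\sqrt{\log n/n}$ (Ajtai et al., 1984; Bobkov & Ledoux, 2021). For $d\ge3$, the uniform measure on a cube has rate $n^{-p/d}$ for every $p\ge 1$ (Ledoux, 2017; Goldman & Trevisan, 2021). The latter results use a lower bound on the density.

## 3 Midpoint Registration

Schmidt et al. (2026) pair each source point with its image under an optimal map and treat the pairs as a single dataset. For the squared Euclidean cost, the interaction between two pairs is their *Monge cross-distance* $\langle x-x',y-y'\rangle$.

We register the populations in the same way. Let $\pi$ be an optimal plan for $(\mu,\nu)$, and draw two independent samples of pairs $(X_i,Y_i)$ and $(X_i',Y_i')$ from $\pi$. Then $(X_i),(Y_j')$ form one instance of the empirical problem, and $(X_j'),(Y_i)$ form another. Matching pair $i$ with pair $j$ and exchanging their partners gives a feasible assignment in both instances at once. The extra cost of an exchange is the cross-difference

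$$
\delta\big((x,y),(x',y')\big)=c(x,y')+c(x',y)-c(x,y)-c(x',y').
$$

The bias is thus controlled by a matching problem for the single measure $\pi$. However, the pairs have $2d$ coordinates, and a direct use of (3) would double the dimension. This raises a question.

> *Can the registered pairs be placed in $\mathbb R^d$ so that nearby pairs are always cheap to exchange?*

**Definition 3.1.** A Borel map $z:\mathcal X\times\mathcal Y\to\mathbb R^d$ is a *$(q,\kappa)$-registration* of $c$ if, for all pairs,

$$
\delta\big((x,y),(x',y')\big)\le2\kappa\,|z(x,y)-z(x',y')|^q .
$$

The *registered measure* is $\zeta=z_\sharp\pi$, where $\pi$ is any optimal plan for $(\mu,\nu)$.

Both of our classes of costs have such a map.

**Lemma 3.2.**

(i) For $c(x,y)=|x-y|^p$ on $\mathbb R^d$ with $1\le p\le2$, the midpoint $z=(x+y)/2$ is a $(p,1)$-registration.

(ii) For a $\Lambda$-semiconcave cost, $z=x-G(x,y)/(2\Lambda)$ is a $(2,\Lambda/2)$-registration.

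The coordinate $x+y$ goes back to Minty (1962). McCann et al. (2012) used it to prove that optimal plans are rectifiable, and Eckstein & Nutz (2024) used it to quantize optimal plans. Here it is only a tool of analysis, and the estimator never computes $\pi$ or $\zeta$.

## 4 Theoretical Results

**Reduction of estimation to random matching.** Our first result holds for every sample size and needs no regularity of the optimal plan. The proofs are in Appendix A.

**Theorem 4.1.** Let $z$ be a $(q,\kappa)$-registration of $c$ with $q\ge1$, let $\zeta$ be the registered measure, and suppose that $v=\int c^2\,d(\mu\otimes\nu)$ is finite. Then

$$
0\le\mathbb E\,T_c(\mu_n,\nu_n)-T_c(\mu,\nu)\le\kappa\,\mathbb E\,W_q^q(\zeta_n,\zeta_n'),
\qquad
\operatorname{Var}T_c(\mu_n,\nu_n)\le\frac{2v}{n}.
$$

Take $1\le p\le2$ and a compact convex set $\Omega\subset\mathbb R^d$. Midpoints stay in $\Omega$, and $\zeta=\mu$ when $\mu=\nu$. Hence, with suprema over measures on $\Omega$,

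$$
\sup_{\mu,\nu}\big\{\mathbb E W_p^p(\mu_n,\nu_n)-W_p^p(\mu,\nu)\big\}
=\sup_{\zeta}\mathbb E W_p^p(\zeta_n,\zeta_n').
$$

For every $n$, identical distributions are the worst case for the bias.

**Random matching at the critical exponent.** This identity also shows that we must handle every $\zeta$, including singular measures and measures with disconnected support.

**Theorem 4.2.** Let $d\ge3$, $p=d/2$ and $s>d$. For every probability measure $\mu$ on $\mathbb R^d$ and every $n\ge1$,

$$
\mathbb E\,W_p^p(\mu_n,\mu)\le C_{d,s}\,M_s(\mu)^p\,n^{-1/2}.
$$

The idea is as follows. The proof of (3) pays $h^p$ per unit of mass to correct a sampling error across a cube of side $h$. When $p>1$, it is cheaper to pass the error along in many short steps, provided that there is mass along the way. The full price is due only where $\mu$ leaves part of the cube nearly empty. Each such hole lowers the Hellinger affinity between $\mu$ and Lebesgue measure as the partition is refined. The affinity lies in $[0,1]$, so the charges from all scales have a bounded sum.

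**The plug-in estimator in the critical dimension.** The two theorems combine to give our main result.

**Theorem 4.3.** For every $n\ge1$ the following bounds hold.

(i) *(Power costs.)* Let $(p,d)$ be $(2,4)$ or $(3/2,3)$, and let $s>d$. If $M_s(\mu),M_s(\nu)\le M$, then

$$
\mathbb E\,\big|W_p^p(\mu_n,\nu_n)-W_p^p(\mu,\nu)\big|\le C_{d,s}\,M^p\,n^{-1/2}.
$$

(ii) *(Semiconcave costs.)* Let $c$ be $\Lambda$-semiconcave with $d=4$, and let $\mathcal Y$ be any Polish space. Then, for an absolute constant $C$ and all $\mu,\nu$,

$$
\mathbb E\,\big|T_c(\mu_n,\nu_n)-T_c(\mu,\nu)\big|\le C\Lambda\,n^{-1/2}.
$$

Together with the noncritical cases, which were known, this gives one formula for all dimensions.

**Corollary 4.4.** For every $p>1$, every $d\ge1$ and all $\mu,\nu$ on the unit ball of $\mathbb R^d$,

$$
\mathbb E\,\big|W_p^p(\mu_n,\nu_n)-W_p^p(\mu,\nu)\big|\le C_{p,d}\;n^{-\min\{1/2,\ p/d,\ 2/d\}}.
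$$

**Lower bounds.** By Ajtai et al. (1984), the corollary is false for $p=1$, $d=2$. The next proposition shows that our rate is optimal. It also shows that no argument based only on the number and diameter of dyadic cells can prove Theorem 4.2.

**Proposition 4.5.**

(i) For every $p\ge1$ and every estimator $\widehat T$ based on the two samples, there are $\mu,\nu$ on the unit ball with
$$\mathbb E|\widehat T-W_p^p(\mu,\nu)|\ge \frac1{16\sqrt n}.$$
There is also a measure on the unit ball with $\mathbb EW_p^p(\mu_n,\mu)\gtrsim n^{-1/2}$.

(ii) Let $p=d/2\ge1$. There is a compact metric space with nested partitions into $2^{jd}$ cells of diameter $2^{-j}$, $j\ge0$, and a measure on it for which $\mathbb EW_p^p(\mu_n,\mu)\ge c_d\,n^{-1/2}\log n$ whenever $n\ge2^d$.

## Impact Statement

This work is theoretical and reports no experiments. It sharpens the error guarantees for an estimator that is already in common use.

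## A Appendix

### A.1 The reduction to random matching

*Proof of Lemma 3.2.* (i) Put $m=\frac12[(x-y)+(x'-y')]$ and $b=z(x,y)-z(x',y')$. Then $x-y'=m+b$ and $x'-y=m-b$. The function $t\mapsto t^{p/2}$ is concave and subadditive, so the parallelogram law gives

$$
|m+b|^p+|m-b|^p\le2\big(|m|^2+|b|^2\big)^{p/2}\le2|m|^p+2|b|^p .
$$

By convexity, $2|m|^p\le|x-y|^p+|x'-y'|^p$. Hence $\delta\le2|b|^p$.

(ii) Put $a=x-x'$ and $e=G(x,y)-G(x',y')$. Apply Definition 2.1 at $(x,y)$ and at $(x',y')$, and add the two inequalities. This gives

$$
\delta\le\Lambda|a|^2-\langle a,e\rangle\le\Lambda\Big|a-\frac{e}{2\Lambda}\Big|^2=\Lambda\,|z(x,y)-z(x',y')|^2.\qquad\square
$$

*Proof of Theorem 4.1.* We break ties between optimal permutations lexicographically, so all choices are measurable. Note that $T_c(\mu,\nu)\le\sqrt v<\infty$.

*Lower bound on the bias.* The expectation of an optimal coupling of $\mu_n$ and $\nu_n$ is a coupling of $\mu$ and $\nu$. Its cost is $\mathbb ET_c(\mu_n,\nu_n)$, which is therefore at least $T_c(\mu,\nu)$.

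*Upper bound on the bias.* Draw $(X_i,Y_i)$ and $(X_i',Y_i')$, $i\le n$, independently from $\pi$. The points $Z_i=z(X_i,Y_i)$ and $Z_i'=z(X_i',Y_i')$ are two independent samples from $\zeta$. Let $\tau$ be an optimal permutation for $W_q^q(\zeta_n,\zeta_n')$. By Definition 3.1,

$$
\frac1n\sum_i c(X_i,Y'_{\tau(i)})+\frac1n\sum_i c(X'_{\tau(i)},Y_i)
\le\frac1n\sum_i\big[c(X_i,Y_i)+c(X_i',Y_i')\big]+2\kappa\,W_q^q(\zeta_n,\zeta_n').
$$

The first sum on the left is at least the transport cost between the samples $(X_i)$ and $(Y_j')$. The second is at least the transport cost between $(X_j')$ and $(Y_i)$. Each of these two costs has the law of $T_c(\mu_n,\nu_n)$. Since $\pi$ is optimal, taking expectations gives

$$
2\,\mathbb ET_c(\mu_n,\nu_n)\le2\,T_c(\mu,\nu)+2\kappa\,\mathbb EW_q^q(\zeta_n,\zeta_n').
$$

*Variance.* Now let $(X_i)$ and $(Y_j)$ be independent samples from $\mu$ and $\nu$, with cost $T$ and optimal permutation $\sigma$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that

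$$\operatorname{Var}T\le\sum\mathbb E(\widetilde T-T)_+^2,$$

where the sum runs over the $2n$ ways of replacing one variable by an independent copy.

If $X_i$ is replaced by $\widetilde X_i$, keeping $\sigma$ shows that $\widetilde T-T\le c(\widetilde X_i,Y_{\sigma(i)})/n$. The variable $\widetilde X_i$ is independent of both samples. These $n$ terms therefore sum to at most

$$
\frac1{n^2}\,\mathbb E\sum_i\int c(x,Y_{\sigma(i)})^2\,d\mu(x)=\frac vn .
$$

The same bound holds for the $Y_j$. $\square$

### A.2 Random matching at the critical exponent

In this subsection $d\ge3$ and $p=d/2$. The constant $C$ depends only on $d$ and may change between lines.

We first bound the transport cost by a linear term minus a penalty. The lemma plays the role of the negative Sobolev bounds of Peyre (2018) and Ledoux (2017), but it needs no density. Its proof uses the Hopf–Lax formula, a standard tool in matching problems (Ambrosio et al., 2019).

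**Lemma A.1.** Let $\mu,\mu'$ be probability measures on $[0,1]^d$. There are a Lipschitz function $w$ and a $1$-Lipschitz function $r\ge0$ on $[0,1]^d$ such that $|\nabla w|\le Cr^{p-1}$ Lebesgue-almost everywhere and

$$
W_p^p(\mu,\mu')\le\int w\,d(\mu-\mu')-\int r^p\,d\mu .
$$

*Proof.* Take $f,g$ as in (2) for the pair $(\mu,\mu')$, and define

$$
w(u)=\min_{y\in[0,1]^d}\big\{g(y)+2^p|u-y|^p\big\},\qquad D=w-f .
$$

Then $w$ is Lipschitz and $w\le g$. Let $y_u$ be a minimizer and put $\ell(u)=|u-y_u|$. Since $f(u)\le g(y_u)+\ell(u)^p$, we have

$$
D(u)\ge(2^p-1)\,\ell(u)^p\ge\ell(u)^p .
\tag{4}
$$

Define

$$r(u)=\min_x\big\{D(x)^{1/p}+|x-u|\big\}.$$

This function is $1$-Lipschitz, and $r^p\le D$. Therefore

$$
W_p^p(\mu,\mu')=\int(w-D)\,d\mu-\int g\,d\mu'\le\int w\,d(\mu-\mu')-\int r^p\,d\mu .
$$

To bound the gradient, fix $x,u$ and put $t=|x-u|$. Using $(a+b)^p\le2^{p-1}(a^p+b^p)$ in the first line below, we have

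$$
\begin{aligned}
f(x)&\le g(y_u)+(\ell(u)+t)^p\le w(u)-2^{p-1}\ell(u)^p+2^{p-1}t^p,\\
w(u)&\le g(y_x)+2^p(\ell(x)+t)^p\le w(x)+2^p(\ell(x)+t)^p .
\end{aligned}
$$

Combining the two lines gives

$$
2^{p-1}\ell(u)^p\le D(x)+2^{p-1}t^p+2^p(\ell(x)+t)^p .
$$

By (4), it follows that $\ell(u)^p\le4\,(D(x)^{1/p}+t)^p$. Minimizing over $x$ yields $\ell(u)\le4r(u)$.

The $C^1$ function $g(y_u)+2^p|\cdot-y_u|^p$ touches $w$ from above at $u$. So at every interior point where $w$ is differentiable,

$$|\nabla w(u)|=p\,2^p\ell(u)^{p-1}\le Cr(u)^{p-1}.\qquad\square$$

Now fix a probability measure $\mu$ on $[0,1)^d$. Let $\mathcal D_j$ be the partition of $[0,1)^d$ into half-open dyadic cubes of side $2^{-j}$. A cube $Q$ has side $h_Q$ and volume $|Q|$. At the critical exponent,

$$
h_Q^p=|Q|^{1/2}.
\tag{5}
$$

Suppose $\mu(Q)>0$. Call a dyadic cube $R\subseteq Q$ *light in $Q$* if

$$
\frac{\mu(R)}{\mu(Q)}<\frac{|R|}{4|Q|}.
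$$

Let $\theta_l(Q)$ be the fraction of the dyadic subcubes of side $2^{-l}h_Q$ that are light in $Q$. If $\mu(Q)=0$, set $\theta_l(Q)=0$.

The next lemma bounds the total weight of light cubes over all scales. The quantity $H_j$ in its proof is the dyadic form of the integral $\int\rho^{1-p/d}$ of the density $\rho$. That integral governs the asymptotics of matching when $p<d/2$ (Barthe & Bordenave, 2013; Dereich et al., 2013).

**Lemma A.2.** For every $l\ge1$,

$$
\sum_{j\ge0}\ \sum_{Q\in\mathcal D_j}\sqrt{|Q|\,\mu(Q)}\;\theta_l(Q)\le8l .
$$

*Proof.* Let $H_j=\sum_{Q\in\mathcal D_j}\sqrt{|Q|\mu(Q)}$. By Cauchy–Schwarz, $0\le H_j\le1$.

Fix $Q\in\mathcal D_j$ with $\mu(Q)>0$. For its subcubes $R\in\mathcal D_{j+l}$, put $\alpha_R=|R|/|Q|$ and $\beta_R=\mu(R)/\mu(Q)$. Both families sum to one, and $\sqrt{\beta_R}<\frac12\sqrt{\alpha_R}$ when $R$ is light. Hence

$$
1-\sum_R\sqrt{\alpha_R\beta_R}=\frac12\sum_R\big(\sqrt{\alpha_R}-\sqrt{\beta_R}\big)^2\ge\frac{\theta_l(Q)}8 .
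$$

Multiply by $8\sqrt{|Q|\mu(Q)}$ and sum over $Q\in\mathcal D_j$. This shows that level $j$ contributes at most $8(H_j-H_{j+l})$. The sum over $j$ telescopes to at most $8(H_0+\dots+H_{l-1})\le8l$. $\square$

The Poincaré inequality will produce Lebesgue averages of $r^{p-1}$, whereas the penalty in Lemma A.1 is an integral against $\mu$. The light cubes account for the difference.

**Lemma A.3.** Let $r\ge0$ be $1$-Lipschitz, and let $Q$ be a dyadic cube with $\mu(Q)>0$. Then

$$
a_Q:=\frac1{|Q|}\int_Qr^{p-1}\,dx\le C\,h_Q^{p-1}\sum_{l\ge1}2^{-l(p-1)}\theta_l(Q)+\frac{C}{\mu(Q)}\int_Qr^{p-1}\,d\mu .
$$

*Proof.* We use a Whitney decomposition. Consider the maximal dyadic cubes $R\subseteq Q$ with $\operatorname{diam}R\le\inf_Rr$. They are disjoint and cover $Q\cap\{r>0\}$. On each of them, $\sup_Rr\le2\inf_Rr$.

If $R$ is not light in $Q$, then

$$
\frac1{|Q|}\int_Rr^{p-1}\,dx\le\frac{4\mu(R)}{\mu(Q)}\,2^{p-1}\inf_Rr^{p-1}\le\frac{2^{p+1}}{\mu(Q)}\int_Rr^{p-1}\,d\mu .
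$$

Summing over these cubes gives the second term.

If $R$ is light, then $R\ne Q$, so $h_R=2^{-l}h_Q$ for some $l\ge1$. By maximality, the parent of $R$ contains a point where $r<2\operatorname{diam}R$. Hence

$$\sup_Rr\le4\operatorname{diam}R=4\sqrt d\,2^{-l}h_Q.$$

The light cubes of this size occupy at most a fraction $\theta_l(Q)$ of $Q$. Summing over $l$ gives the first term. $\square$

*Proof of Theorem 4.2 (Measures on the Cube).* We show that $\mathbb EW_p^p(\mu_n,\mu)\le Cn^{-1/2}$ for every $\mu$ on $[0,1)^d$.

**Step 1: A stopped dyadic tree.** Let $J\ge1$ be the least integer with $2^{Jd}\ge n$. Then $n\le2^{Jd}\le2^dn$, so $2^{Jp}$ has order $\sqrt n$.

Call $Q\in\mathcal D_j$ *active* if $j<J$ and $\mu(Q)\ge1/n$. The root is active, and so is every ancestor of an active cube. A *leaf* is a child of an active cube that is not itself active. The leaves partition $[0,1)^d$, and the tree does not depend on the sample. Below, $Q$ ranges over active cubes and $L$ over leaves.

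A leaf of level $j<J$ has mass less than $1/n$. Therefore

$$
\sum_Lh_L^p\,\mu(L)\le2^{-Jp}+\frac1n\sum_{j<J}2^{j(d-p)}\le Cn^{-1/2}.
\tag{6}
$$

Put $\Delta=\mu-\mu_n$ and $\xi_Q=\sum_{Q'}|\Delta(Q')|$, where $Q'$ runs over the children of $Q$. For a binomial variable $N$ with mean $m$ and for $k\ge2$, the inequality of Rosenthal (1970) gives $\mathbb E|N-m|^k\le C_k(m^{k/2}+m)$. Since $n\mu(Q)\ge1$, it follows that

$$
\big(\mathbb E\,\xi_Q^k\big)^{1/k}\le C\sqrt{\mu(Q)/n}
\qquad\text{for }k=\max\{p,2\}.
\tag{7}
$$

**Step 2: A bound that does not involve the potentials.** Take $w,r$ from Lemma A.1 with $\mu'=\mu_n$. Let $w_R$ be the Lebesgue average of $w$ over a cube $R$. Since $\Delta$ has total mass zero, telescoping down the tree gives

$$
\int w\,d\Delta=\sum_Q\sum_{Q'}(w_{Q'}-w_Q)\,\Delta(Q')+\sum_L\int_L(w-w_L)\,d\Delta .
\tag{8}
$$

By the $L^1$ Poincaré inequality on a cube,

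$$
|w_{Q'}-w_Q|\le\frac{2^d}{|Q|}\int_Q|w-w_Q|\,dx\le\frac{Ch_Q}{|Q|}\int_Q|\nabla w|\,dx\le Ch_Qa_Q .
$$

So the first sum in (8) is at most $C\sum_Qh_Q\,\xi_Q\,a_Q$.

On a leaf $L$, the gradient bound and the Lipschitz property of $r$ give

$$
\sup_L|w-w_L|\le Ch_L\sup_Lr^{p-1}\le Ch_L^p+Ch_L\inf_Lr^{p-1}.
$$

The total variation of $\Delta$ on $L$ is at most $(\mu+\mu_n)(L)$, which is at most $2\mu(L)+|\Delta(L)|$. If $Q$ is the parent of $L$, then $\inf_Lr^{p-1}\le2^da_Q$. Hence

$$
\Big|\int_L(w-w_L)\,d\Delta\Big|\le C\Big(h_L^p\,(\mu+\mu_n)(L)+h_L\int_Lr^{p-1}\,d\mu+h_Q\,|\Delta(L)|\,a_Q\Big).
$$

Summed over the leaves, the last term is again at most $C\sum_Qh_Q\,\xi_Q\,a_Q$.

We now apply Lemma A.3 to each $a_Q$ and obtain

$$
\int w\,d\Delta\le C\Big(U+V+\int S\,r^{p-1}\,d\mu\Big),
$$

where

$$
U=\sum_Qh_Q^p\,\xi_Q\sum_{l\ge1}2^{-l(p-1)}\theta_l(Q),\qquad
V=\sum_Lh_L^p\,(\mu+\mu_n)(L),
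$$

$$
S=\sum_Q\frac{h_Q\,\xi_Q}{\mu(Q)}\,\mathbf 1_Q+\sum_Lh_L\mathbf 1_L .
$$

By Young's inequality, $CSr^{p-1}\le r^p+C'S^p$, with $C'$ depending only on $d$. The penalty in Lemma A.1 cancels the term $r^p$, leaving

$$
W_p^p(\mu,\mu_n)\le C\Big(U+V+\int S^p\,d\mu\Big).
\tag{9}
$$

The right-hand side depends on the sample only through the number of points in each cube.

**Step 3: Expectations.** By (6), $\mathbb EV\le Cn^{-1/2}$.

By (5), (7) and Lemma A.2,

$$
\mathbb EU\le\frac C{\sqrt n}\sum_{l\ge1}2^{-l(p-1)}\sum_Q\sqrt{|Q|\mu(Q)}\,\theta_l(Q)\le\frac C{\sqrt n}\sum_{l\ge1}l\,2^{-l(p-1)}\le\frac C{\sqrt n}.
$$

The last series converges because $p>1$.

It remains to bound $S$ in $L^p(\mathbb P\otimes\mu)$. Let $S_j$ be the part of its first sum that comes from level $j$, and keep $k=\max\{p,2\}$. By (7) and $n\mu(Q)\ge1$,

$$
\mathbb E\Big(\frac{\xi_Q}{\mu(Q)}\Big)^k\le\frac{C}{(n\mu(Q))^{k/2}}\le\frac{C}{n\mu(Q)} .
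$$

Level $j$ has at most $2^{jd}$ active cubes, and they are disjoint. Thus

$$
\|S_j\|_{p}\le\|S_j\|_{k}\le C\,2^{-j}\big(2^{jd}/n\big)^{1/k}.
$$

Since $d\ge3$, we have $k<d$, so these bounds grow geometrically in $j$. Their sum over $j<J$ is at most $C2^{-J}\le Cn^{-1/d}$. By (6), the second sum in $S$ has norm at most $Cn^{-1/(2p)}=Cn^{-1/d}$. Therefore

$$\mathbb E\int S^p\,d\mu\le Cn^{-p/d}=Cn^{-1/2}.$$

Substituting the three bounds into (9) proves the claim. $\square$

*Proof of Theorem 4.2 (General Measures).* We use the decomposition into shells of Dereich et al. (2013) and Fournier & Guillin (2015). The cases $M_s(\mu)\in\{0,\infty\}$ are trivial, so by scaling we may assume $M_s(\mu)=1$.

Let $B_0=\{|x|\le1\}$ and $B_i=\{2^{i-1}<|x|\le2^i\}$ for $i\ge1$. By Markov's inequality, $m_i=\mu(B_i)\le2^{-(i-1)s}$. Let $N_i$ be the number of sample points in $B_i$.

Inside each shell, transport mass $\min\{m_i,N_i/n\}$ by an optimal plan between the normalized restrictions of $\mu$ and $\mu_n$. Given $N_i\ge1$, the points in $B_i$ are independent draws from the normalized restriction of $\mu$. After rescaling, the case of the cube bounds the conditional expected cost by $C(N_i/n)\,2^{ip}N_i^{-1/2}$.

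Couple the remaining mass arbitrarily. Since $|x-y|^p\le2^{p-1}(|x|^p+|y|^p)$, this costs at most $2^{p-1}\sum_i2^{ip}|m_i-N_i/n|$. Hence

$$
\mathbb EW_p^p(\mu_n,\mu)\le C\sum_{i\ge0}2^{ip}\Big(\frac{\mathbb E\sqrt{N_i}}n+\mathbb E\Big|m_i-\frac{N_i}n\Big|\Big)\le\frac C{\sqrt n}\sum_{i\ge0}2^{ip}\sqrt{m_i}.
$$

The last sum is at most $C_{d,s}$ because $s>2p$. $\square$

### A.3 Guarantees for the plug-in estimator

The triangle inequality gives $\mathbb EW_q^q(\zeta_n,\zeta_n')\le2^q\,\mathbb EW_q^q(\zeta_n,\zeta)$. The mean absolute error is at most the bias plus the standard deviation. So Theorem 4.1 implies

$$
\mathbb E\,\big|T_c(\mu_n,\nu_n)-T_c(\mu,\nu)\big|\le2^q\kappa\,\mathbb EW_q^q(\zeta_n,\zeta)+\sqrt{2v/n}.
\tag{10}
$$

*Proof of Theorem 4.3.* (i) Use Lemma 3.2(i), so that $q=p=d/2$ and $\kappa=1$. Minkowski's inequality gives $M_s(\zeta)\le M$. Since $2p<s$, it also gives $\sqrt v\le(2M)^p$. Now apply Theorem 4.2 to $\zeta$ in (10).

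(ii) Use Lemma 3.2(ii), so that $q=2$ and $\kappa=\Lambda/2$. The measure $\zeta$ lies in the ball of radius $3/2$ in $\mathbb R^4$, and $\sqrt v\le\Lambda$. Apply Theorem 4.2 with $s=5$ in (10). $\square$

*Proof of Corollary 4.4.* Lemma 3.2 provides a registration with $q=\min\{p,2\}$. Its constant $\kappa$, the radius of the support of $\zeta$ and the value $v$ are all bounded in terms of $p$. If $d\ne2q$, use (3) in (10). If $d=2q$, then $d\ge3$ because $q>1$, and we use Theorem 4.2 instead. $\square$

### A.4 Lower bounds

We use the following estimate. If $N$ is binomial with parameters $n$ and $t\le1/2$, and $nt\ge1/2$, then

$$
\mathbb E|N-nt|\ge\frac{(\mathbb E|N-nt|^2)^{3/2}}{(\mathbb E|N-nt|^4)^{1/2}}\gtrsim\sqrt{nt}.
\tag{11}
$$

The first inequality is Hölder's.

*Proof of Proposition 4.5.* (i) Let $e$ be a unit vector. Let $\nu$ be the point mass at $0$, and let $\mu^t$ put mass $t$ at $e$ and mass $1-t$ at $0$. Then $W_p^p(\mu^t,\nu)=t$.

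We apply Le Cam's two-point argument with $t_0=1/2$ and $t_1=1/2+1/(4\sqrt n)$. The Kullback–Leibler divergence of the law of the data under $t_1$ from its law under $t_0$ is at most $4n(t_1-t_0)^2=1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$. Hence

$$
\mathbb E_{t_0}|\widehat T-t_0|+\mathbb E_{t_1}|\widehat T-t_1|\ge\frac{t_1-t_0}{2}=\frac1{8\sqrt n},
$$

and one of the two terms is at least $1/(16\sqrt n)$.

For $\mu=\mu^{1/2}$ we have $W_p^p(\mu_n,\mu)=|N/n-1/2|$, where $N$ counts the sample points at $e$. The second claim follows from (11).

(ii) Take the sequence space $\{1,\dots,2^d\}^{\mathbb N}$ with the uniform product measure $\mu$. Two distinct sequences whose longest common prefix has length $i$ are at distance $2^{-i}$. The cells of level $j$ are the $2^{jd}$ cylinders of length $j$.

We have $2^{-ip}=(2^p-1)\sum_{j>i}2^{-jp}$. Moreover, every coupling of $\mu_n$ and $\mu$ moves mass at least $\frac12\sum_A|\mu_n(A)-\mu(A)|$ between different cells $A$ of level $j$. Therefore

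$$
W_p^p(\mu_n,\mu)\ge\frac{2^p-1}2\sum_{j\ge1}2^{-jp}\sum_{A\text{ of level }j}|\mu_n(A)-\mu(A)| .
$$

By (11), each level with $2^{jd}\le n$ contributes in expectation at least a constant times $2^{-jp}\,2^{jd/2}\,n^{-1/2}=n^{-1/2}$. There are $\lfloor(\log_2n)/d\rfloor$ such levels. $\square$
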